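# KrADagrad without Domination: A Short Proof of Square-Root Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Kronecker factored preconditioners make non-diagonal adaptive optimization affordable for matrix parameters. KrADagrad$^\star$ [Mei et al., 2023] maintains such a preconditioner without inverting a matrix, and has $O(\sqrt K)$ regret over $K$ rounds for Lipschitz convex losses. The known proof passes through Kronecker domination, matrix geometric means, a Neumann series and the regret theorem for Shampoo. In this paper, we give a one-page proof that needs none of these. One identity traps each increment of the inverse statistic between two multiples of the gradient outer product. A second identity, the expansion of a square, makes both terms of the regret telescope. The proof uses only elementary linear algebra, and its bound is at least as strong as the original.

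## 1 Introduction

Adaptive gradient methods use past gradients to decide how far to move in each direction. Full-matrix AdaGrad [Duchi et al., 2011] does this for a parameter $W\in\mathbb R^{m\times n}$ with an $mn\times mn$ matrix. Shampoo [Gupta et al., 2018] uses two small factors instead, but needs their inverse roots.

Mei et al. [2023] introduced KrADagrad$^\star$, which updates the inverses of the factors directly. Their main theorem is that it retains $O(\sqrt K)$ regret. To prove this, they show that two Kronecker products dominate a multiple of the full AdaGrad statistic, combine them by a geometric mean, and invoke the regret theorem of Gupta et al. They then bound the resulting traces with an infinite matrix series and a trace Hölder inequality.

Our starting point is that their update can be inverted exactly:
$$\Big(L-\tfrac1\tau LGG^\top L\Big)^{-1}=L^{-1}+G\,(\tau I-G^\top LG)^{-1}G^\top .$$
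The algorithm's choice of $\tau$ puts the eigenvalues of $\tau I-G^\top LG$ in $[1,\tau]$. Positivity, monotonicity and the growth rate of the statistics can therefore all be read from this one line. The regret can then be bounded one factor at a time, without forming a Kronecker product.

We make three contributions: 1) we replace the analysis of the KrADagrad$^\star$ statistics by a single two-sided inequality; 2) we deduce the regret theorem without importing any regret bound, operator monotonicity theorem or concavity theorem; 3) we show that the same argument covers the alternating variant, KrADagrad. Section 2 fixes the setting and credits earlier work. Section 3 states the results, Section 4 compares the proofs, and Section 5 concludes. The complete proof is Appendix A.

## 2 Background and related work

### 2.1 Notation and preliminaries

All matrices are real. We write $A\cdot B=\operatorname{tr}(A^\top B)$ for the Frobenius inner product, $\|\cdot\|_F$ for its norm, and $\|\cdot\|_2$ for the spectral norm. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite, and $A\succ0$ means that $A$ is positive definite. Powers are defined through the eigendecomposition. We set $r=\min(m,n)$.

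We use two properties of the trace. The first follows by computing in an eigenbasis of $A$, and the second follows from the first.

**(P1)** If $A,B\succeq0$, then $0\le A\cdot B\le \operatorname{tr}(A)\|B\|_2\le\operatorname{tr}(A)\operatorname{tr}(B)$.

**(P2)** If $P,Q\succeq0$, then
$$X\cdot(PXQ)=P\cdot(XQX^\top)\le\|X\|_2^2\operatorname{tr}(P)\|Q\|_2\le\|X\|_2^2\operatorname{tr}(P)\operatorname{tr}(Q).$$

### 2.2 Online convex optimization

In round $k=1,\dots,K$, the learner plays $W_k\in\mathbb R^{m\times n}$ and receives a subgradient $G_k$ of a convex loss $f_k$ at $W_k$. For a comparator $W_*$, let
$$\mathrm{Reg}_K=\sum_{k=1}^K\big(f_k(W_k)-f_k(W_*)\big),\qquad D=\max_{1\le k\le K}\|W_k-W_*\|_2 .$$
As in Mei et al., a 1-Lipschitz loss is used only through the bound $\|G_k\|_2\le1$.

The constant in their $O(\sqrt K)$ statement depends on the dimensions and on $D_F=\max_k\|W_k-W_*\|_F$, which is at least $D$. Appendix C shows that some dependence of this kind is necessary.

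### 2.3 Matrix variables and KrADagrad$^\star$

KrADagrad$^\star$ starts from $L_0=I_m$ and $R_0=I_n$, with a step size $\eta>0$. Round $k$ computes
$$
\begin{aligned}
L_k&=L_{k-1}-\tfrac1{t_{k,L}}L_{k-1}G_kG_k^\top L_{k-1}, &\qquad t_{k,L}&=1+\|G_kG_k^\top L_{k-1}\|_F,\\
R_k&=R_{k-1}-\tfrac1{t_{k,R}}R_{k-1}G_k^\top G_kR_{k-1}, & t_{k,R}&=1+\|G_k^\top G_kR_{k-1}\|_F,\\
W_{k+1}&=W_k-\eta L_k^{1/4}G_kR_k^{1/4}.
\end{aligned}\tag{1}
$$
This is Algorithm 1 of Mei et al. We number the iterates from 1, and we correct a misprint that interchanges the two factors in their assignment line. Let $t$ be the largest of the normalizers $t_{k,L},t_{k,R}$ with $k\le K$.

With $B_k=L_k^{-1}$, $C_k=R_k^{-1}$ and a tuned step size, the bound behind their theorem is
$$\mathrm{Reg}_K\le D_F\sqrt{2rt}\,\operatorname{tr}(B_K^{1/4})\operatorname{tr}(C_K^{1/4})\le D_F\sqrt{2rt}\;mn\sqrt{2K+1}.\tag{2}$$

### 2.4 Related work

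**Domination:** Gupta et al. [2018] analyze Shampoo by comparison with full-matrix AdaGrad, using monotonicity of the geometric mean [Ando et al., 2004]. Mei et al. follow this route, and theirs is the only earlier proof for KrADagrad$^\star$ that we know. They use the identity of Woodbury [1950] to invert an additive update and then relax the result, which gives the lower bound in our Lemma 3.1. We apply the same identity to the update that is actually run. This gives both bounds at once, and sums their Neumann series in closed form.

**One Factor at a Time:** Xie et al. [2025] and An et al. [2025] analyze one-sided Shampoo. The work closest to ours is Theorem C.1 of Jiang et al. [2026]. They bound the regret of two-sided Shampoo through its separate factors, using a mirror descent bound and concavity of $M\mapsto\operatorname{tr}(M^{1/2})$. This removes the rank factor and replaces the Frobenius diameter by the spectral one. Our final step has the same outline, and both improvements are theirs in the case of Shampoo. Their theorem concerns exact sums of outer products, so it does not cover (1).

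**Matrix Square Roots:** Both conclusions of our Lemma 3.2 are known. The first is a case of the theorem of Löwner [1934], and the eigenvector argument for it is standard. The second is the trace inequality behind full-matrix AdaGrad, which Duchi et al. [2011] derive from concavity. Gratton and Toint [2026] treat a related inequality algebraically. We read both conclusions from one identity. Our division of the regret into a distance term and a gradient term is the usual one from the analysis of AdaGrad.

## 3 KrADagrad$^\star$ without domination

The argument has three steps:

1. Invert the update, to bound the increments of $B_k$ and $C_k$.
2. Expand a square, to pass from these increments to those of the roots.
3. Telescope the regret.

The statements are below, and their proofs are in Appendix A.

### 3.1 Inverting the update

**Lemma 3.1.** *Let $L\succ0$ be $m\times m$ and let $G\in\mathbb R^{m\times n}$. Let $\tau=1+\|GG^\top L\|$, in either the Frobenius or the spectral norm. Then $L_+=L-\frac1\tau LGG^\top L$ is positive definite, and*
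$$\tfrac1\tau GG^\top\preceq L_+^{-1}-L^{-1}\preceq GG^\top .$$

Suppose that $\|G_k\|_2\le1$. Applying the lemma inductively to $(L_{k-1},G_k)$ and $(R_{k-1},G_k^\top)$ shows that $B_k$ and $C_k$ exist, and that
$$\tfrac1tG_kG_k^\top\preceq B_k-B_{k-1}\preceq I_m,\qquad \tfrac1tG_k^\top G_k\preceq C_k-C_{k-1}\preceq I_n.\tag{3}$$
Hence the eigenvalues of $B_k$ and $C_k$ lie in $[1,k+1]$. In particular $\|L_k\|_2,\|R_k\|_2\le1$, so
$$t\le1+\max_k\|G_k\|_F\le1+\sqrt r.\tag{4}$$

### 3.2 Expanding a square

**Lemma 3.2.** *Let $S,T\succ0$ with $S^2\succeq T^2$. Then*
$$\text{(a)}\quad S\succeq T,\qquad\qquad\text{(b)}\quad S^{-1}\cdot(S^2-T^2)\le2\operatorname{tr}(S-T).$$

Part (a) controls the distance term of the regret, and part (b) controls the gradient term.

### 3.3 Regret

**Theorem 3.3.** *Let the losses be convex with $\|G_k\|_2\le1$. For every $\eta>0$ and every comparator $W_*$, KrADagrad$^\star$ satisfies*
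$$\mathrm{Reg}_K\le\Big(\frac{D^2}{2\eta}+\eta t\Big)\operatorname{tr}(B_K^{1/4})\operatorname{tr}(C_K^{1/4})\le\Big(\frac{D^2}{2\eta}+\eta t\Big)\,mn\sqrt{K+1},\tag{5}$$
*where $t\le1+\sqrt r$. In particular, the regret is $O(\sqrt K)$ in the sense of Section 2.2.*

In (5), $D$ and $t$ may be replaced by any upper bounds. The choice $\eta=D/\sqrt{2t}$ makes the prefactor $D\sqrt{2t}$. We thus recover both the data-dependent and the worst-case bound in (2), without the factor $\sqrt r$ and with $D$ in place of $D_F$.

## 4 Comparison

Table 1 lists what each proof needs beyond the common expansion of the squared distance to $W_*$.

*Table 1: Ingredients of the two proofs. The middle column includes the proof of the theorem imported from Gupta et al.*

| Task | Mei et al. | This paper |
|---|---|---|
| Positivity and monotonicity of $L_k$ | A proposition and a corollary | Identity (6) |
| Growth of $B_k$ | Neumann series, termwise trace bounds, Hölder | Identity (6) |
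| Combining the two factors | Kronecker domination, geometric mean | Cauchy–Schwarz |
| Monotonicity of the roots | Löwner's theorem | Identity (7) |
| Summing the gradient terms | Follow-the-leader lemma in dimension $mn$ | Identity (7) |

One could also shorten the original proof by combining the lemmas of Mei et al. with the Shampoo analysis of Jiang et al. That would remove domination and the geometric mean. It would keep the work in the first two rows, and would still rely on monotonicity of matrix roots and concavity of the trace square root. Here two identities, each checked by multiplying out, do all four of those jobs.

## 5 Conclusion

We proved the regret theorem for KrADagrad$^\star$ from two matrix identities and the Cauchy–Schwarz inequality. The proof of (5) uses the statistics only through (3). It therefore applies to any other rule that starts from identity matrices and satisfies (3), including Shampoo with $t=1$. Stale preconditioners and rounding errors lie outside both the original theorem and ours.

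## A Deferred proofs

### A.1 Proof of Lemma 3.1

Let $N=G^\top LG\succeq0$. Its nonzero eigenvalues are eigenvalues of $GG^\top L$, so they are at most $\|GG^\top L\|=\tau-1$. Hence $Z=(\tau I-N)^{-1}$ exists, and $\frac1\tau I\preceq Z\preceq I$. Multiplying out,
$$(L^{-1}+GZG^\top)\,L_+=I+\tfrac1\tau G\big(Z(\tau I-N)-I\big)G^\top L=I.\tag{6}$$
So $L_+$ is the inverse of the positive definite matrix $L^{-1}+GZG^\top$. The bounds on $Z$ give the claim. ∎

### A.2 Proof of Lemma 3.2

Let $\Delta=S-T$. Expanding $T^2=(S-\Delta)^2$ gives
$$S\Delta+\Delta S=(S^2-T^2)+\Delta^2\succeq S^2-T^2\succeq0.\tag{7}$$
If $\Delta v=\lambda v$ with $v\ne0$, then (7) gives $2\lambda\,v^\top Sv\ge0$, so $\lambda\ge0$. This proves (a). Taking the inner product of (7) with $S^{-1}$, which preserves the order by (P1), proves (b). ∎

### A.3 Proof of Theorem 3.3

Put $X_k=W_k-W_*$ and
$$U_k=B_k^{1/4},\qquad V_k=C_k^{1/4},\qquad \Phi_k=\operatorname{tr}(U_k)\operatorname{tr}(V_k),\qquad \|X\|_{(k)}^2=X\cdot(U_kXV_k)\ge0 .$$
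The update is $X_{k+1}=X_k-\eta U_k^{-1}G_kV_k^{-1}$, so
$$\|X_{k+1}\|_{(k)}^2=\|X_k\|_{(k)}^2-2\eta\,G_k\cdot X_k+\eta^2\,(U_k^{-1}G_k)\cdot(G_kV_k^{-1}).$$
By convexity, $f_k(W_k)-f_k(W_*)\le G_k\cdot X_k$. Summing over $k$ and dropping $-\|X_{K+1}\|_{(K)}^2$ gives
$$2\eta\,\mathrm{Reg}_K\le\underbrace{\|X_1\|_{(0)}^2+\sum_{k=1}^K\big(\|X_k\|_{(k)}^2-\|X_k\|_{(k-1)}^2\big)}_{\text{distance term}}+\eta^2\underbrace{\sum_{k=1}^K(U_k^{-1}G_k)\cdot(G_kV_k^{-1})}_{\text{gradient term}}.\tag{8}$$

*Distance term.* By (3) and two applications of Lemma 3.2(a), $U_k\succeq U_{k-1}$. Likewise $V_k\succeq V_{k-1}$. Therefore
$$
\begin{aligned}
\|X_k\|_{(k)}^2-\|X_k\|_{(k-1)}^2&=X_k\cdot\big((U_k-U_{k-1})X_kV_k\big)+X_k\cdot\big(U_{k-1}X_k(V_k-V_{k-1})\big)\\
&\le D^2\big(\operatorname{tr}(U_k-U_{k-1})\operatorname{tr}(V_k)+\operatorname{tr}(U_{k-1})\operatorname{tr}(V_k-V_{k-1})\big)&&\because\text{(P2)}\\
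&=D^2(\Phi_k-\Phi_{k-1}).
\end{aligned}
$$
Property (P2) also gives $\|X_1\|_{(0)}^2\le D^2\Phi_0$. The distance term is thus at most $D^2\Phi_K$.

*Gradient term.* For the left factor,
$$
\begin{aligned}
\|U_k^{-1}G_k\|_F^2=B_k^{-1/2}\cdot(G_kG_k^\top)&\le t\,B_k^{-1/2}\cdot(B_k-B_{k-1})&&\because\text{(3), (P1)}\\
&\le2t\operatorname{tr}\big(B_k^{1/2}-B_{k-1}^{1/2}\big).&&\because\text{Lemma 3.2(b)}
\end{aligned}
$$
Hence $\sum_k\|U_k^{-1}G_k\|_F^2\le2t\operatorname{tr}(U_K^2)\le2t\,(\operatorname{tr}U_K)^2$. In the same way, $\sum_k\|G_kV_k^{-1}\|_F^2\le2t\,(\operatorname{tr}V_K)^2$. By Cauchy–Schwarz, the gradient term is at most $2t\,\Phi_K$.

Substituting both bounds into (8) proves the first inequality in (5). By (3), $B_K\preceq(K+1)I_m$ and $C_K\preceq(K+1)I_n$, so $\Phi_K\le mn\sqrt{K+1}$. This is the second inequality. The bound on $t$ is (4). ∎

## B KrADagrad: alternating updates

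Mei et al. also analyze a variant that updates one factor per round and takes the step $W_{k+1}=W_k-\eta L_k^{1/2}G_kR_k^{1/2}$. A left round keeps $R_k=R_{k-1}$ and updates $L_k$ as in (1), with $\widehat G_k=G_kR_{k-1}^{1/2}$ in place of $G_k$. A right round keeps $L_k=L_{k-1}$ and updates $R_k$ with $\widehat G_k=L_{k-1}^{1/2}G_k$. The normalizers may use either norm, and $t$ again denotes the largest one. Their $O(\sqrt{KK'})$ bound follows from the same two lemmas.

**Theorem B.1.** *Let the losses be convex with $\|G_k\|_2\le1$, and let $K'$ of the $K$ rounds be right rounds. Then $t\le1+\sqrt r$ and*
$$\mathrm{Reg}_K\le\Big(\frac{D^2}{2\eta}+\eta t\Big)\,mn\sqrt{(K-K'+1)(K'+1)}.$$

*Proof.* By Lemma 3.1 and induction, $0\prec L_k\preceq I_m$, $0\prec R_k\preceq I_n$ and $\|\widehat G_k\|_2\le1$. It follows that $t\le1+\sqrt r$, $B_K\preceq(K-K'+1)I_m$ and $C_K\preceq(K'+1)I_n$.

Use the notation of Appendix A.3, now with $U_k=B_k^{1/2}$ and $V_k=C_k^{1/2}$. Inequality (8) and the bound $D^2\Phi_K$ on the distance term hold as before. In a left round, $V_k=V_{k-1}$ and $G_k=\widehat G_kV_k$, so
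$$
\begin{aligned}
(U_k^{-1}G_k)\cdot(G_kV_k^{-1})&=V_k\cdot(\widehat G_k^\top U_k^{-1}\widehat G_k)\\
&\le\operatorname{tr}(V_k)\;U_k^{-1}\cdot(\widehat G_k\widehat G_k^\top)&&\because\text{(P1)}\\
&\le2t\operatorname{tr}(V_k)\operatorname{tr}(U_k-U_{k-1})&&\because\text{Lemmas 3.1, 3.2(b)}\\
&=2t\,(\Phi_k-\Phi_{k-1}).
\end{aligned}
$$
Right rounds are symmetric, so the gradient term is again at most $2t\,\Phi_K$. Finally, $\Phi_K\le mn\sqrt{(K-K'+1)(K'+1)}$. ∎

## C Dependence on the diameter

The following example, of the kind used by Orabona and Pál [2018] for mirror descent, shows that Lipschitz losses alone do not give $O(\sqrt K)$ regret.

Take $m=n=1$, $K=2N$ and $W_1=W_*=0$. Let $f_k(w)=-w$ for $k\le N$ and $f_k(w)=w$ for $k>N$. Then (1) gives $L_k=R_k=1/(k+1)$, so $W_{k+1}=W_k-a_kG_k$ with $a_k=\eta/\sqrt{k+1}$. Hence
$$\mathrm{Reg}_K=-\sum_{j=1}^{2N}a_jG_j\sum_{k>j}G_k=Na_N+\sum_{j=1}^{N-1}j\,(a_j-a_{2N-j}).$$
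Every summand is nonnegative, and each one with $N/4\le j\le N/2$ is $\Omega(\eta\sqrt N)$. The regret is therefore $\Omega(\eta K^{3/2})$. So the distance from the iterates to the comparator must enter the bound, as it does in both (2) and (5).
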